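# Cascades of first-order transitions in network resource allocation with frictional costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal resource allocation on random networks of fixed connectivity $c\ge3$, when a current $y$ on a link costs $|y|$. The node capacities are independent, with mean $m>0$ and a continuous distribution of full support with an exponential moment. We prove that the magnitude of the mean chemical potential diverges as $\log_{c-1}\ln(1/m)$ when $m\to0$. For almost every member of a family of arbitrarily small deformations of any such distribution, it does so through infinitely many first-order transitions. Along this sequence, the fraction of nodes whose potential jumps by one unit tends to one. For undeformed Gaussian capacities, infinitely many first-order transitions are established when $c\ge256$.

---

The optimal distribution of a resource over a network is governed by prices at its nodes. In statistical mechanics these prices appear as chemical potentials, and their mean is the derivative of the optimal cost with respect to the average supply. A discontinuity of this mean is a first-order transition, at which an infinitesimal change of supply reprices an extensive part of the network. Wong and Saad [1] derived a cavity recursion for resource allocation with a general transportation cost. They worked out the quadratic case and named frictional terms as an extension (see also [2]). We ask how the prices respond when friction is the only cost and the surplus of the network runs out.

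For convex costs, a transition at a critical bandwidth was found in the limit of high connectivity [3]. Cavity calculations have also predicted sequences of transitions for discontinuous costs, where frustration is present [4]. On the rigorous side, belief propagation solves minimum-cost flow problems with a unique optimum [5], and limits on sparse graphs are known for allocation problems in which a load moves at most one step [6,7]. The closest analogue of the behavior found here is the layering of a solid-on-solid interface above a wall [8,9], whose proofs use low-temperature expansions. We know of no earlier result, heuristic or rigorous, giving infinitely many transitions in a convex flow problem on random regular networks.

Here we show that pure friction generically produces such a cascade, at every connectivity $c\ge3$. At low connectivity there is no small parameter to expand in. The key is to use the rare nodes of very large capacity as probes. The price at such a node is an almost deterministic integer, which records how far the rest of the network has advanced between two integer levels. If that advance were continuous, the cost at vanishing surplus would have a kink as a function of the capacity distribution. Convexity makes such kinks exceptional.

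We consider a uniformly random $c$-regular network with $N$ nodes, and write $K=c-1\ge2$. Two of its properties are used. It is locally treelike. Also, by Friedman's theorem [10], for any fixed $\omega\in(2\sqrt K/c,1)$, all adjacency eigenvalues except the largest have modulus at most $\omega c$. This and the other estimates on finite networks hold with probability tending to one as $N\to\infty$.

Node $i$ has capacity $\lambda_i=m+\xi_i$, where $m>0$ and the $\xi_i$ are independent copies of a variable $\xi$. We always assume that $\xi$ is *admissible*: its distribution function is continuous and strictly increasing on $\mathbb R$, $\langle\xi\rangle=0$, and $\langle e^{|\xi|}\rangle<\infty$. The Gaussian of Ref. [1] is an example. Angular brackets denote expectations and an overbar denotes the average over nodes. We write $\|v\|^2=\overline{v^2}$ and $x^\pm=\max(\pm x,0)$.

With $y_{ij}=-y_{ji}$ the current from $j$ to its neighbor $i$, the optimal cost per node is

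$$E_N(m)=\min\Big\{\frac1N\sum_{(ij)}|y_{ij}|\;:\;\lambda_i+\sum_jy_{ij}\ge0\ \text{ for all } i\Big\}.$$

Let $u_i\ge0$ be the *price* at node $i$, which is minus the chemical potential of Ref. [1]. Linear programming duality gives

$$E_N(m)=\max_{u\in\mathcal U}F_m(u),\qquad F_m(u)=-\overline{\lambda u},\tag{1}$$

where $\mathcal U$ consists of all $u\ge0$ with $|u_i-u_j|\le1$ on every link. Any $u\in\mathcal U$ is the average of $\lfloor u+t\rfloor\in\mathcal U$ over $t\in[0,1)$. We may therefore fix an integer-valued maximizer $u^m$.

Our first result concerns every admissible distribution.

**(A)** *For each $m>0$, $E_N(m)$ converges in probability to a deterministic convex function $E(m)$. The mean price $H=-E'$ satisfies*

$$H(m)=\log_K\ln(1/m)+O(1)\qquad(m\to0).\tag{2}$$

*No jump of $H$ exceeds $1$. As $m$ decreases through a jump, a fraction of the nodes equal to the size of the jump raise their price by one unit, and a vanishing fraction change it by any other amount.*

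In the last sentence, $N\to\infty$ is taken before the interval of $m$ is shrunk to a point. Integer prices do not by themselves force $H$ to jump, since the nodes could change their prices a few at a time. We say that a distribution has a *cascade* if, for some $\delta>0$, $H$ has jumps of size at least $\delta$ at arbitrarily small $m$.

To deform a given $\xi$, take continuously differentiable functions $\chi_1,\chi_2,\dots$ with $|\chi_n|,|\chi_n'|\le1$ and $\langle\chi_n(\xi)\rangle=0$. Their span is required to be dense among the square-integrable functions of $\xi$ of mean zero. Centered and rescaled sines and cosines of rational frequency will do. Let the $\tau_n$ be independent and uniform on $(-a_n,a_n)$, where the $a_n>0$ are arbitrary subject to $\sum_na_n<1$.

**(B)** *For every $c\ge3$ and almost every $\tau$, the distribution of $\xi+\sum_n\tau_n\chi_n(\xi)$ has a cascade. More precisely, there are a number $\theta$ and a strictly decreasing sequence $m_k\to0$, defined for large $k$, such that*

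$$\sup_{m_{k+1}<m<m_k}|H(m)-k-\theta|\to0,\qquad \ln\ln(1/m_k)=k\ln K+O(1).\tag{3}$$

*In particular, the jump at $m_k$ tends to $1$.*

A single parameter is enough to obtain a cascade, and at high connectivity no deformation is needed.

**(C)** *For every $c\ge3$ and every admissible $\xi$, there are $\tau_0>0$ and a smooth function $\chi$ of compact support, with $\langle\chi(\xi)\rangle=0$, such that $\xi+\tau\chi(\xi)$ has a cascade for all $|\tau|<\tau_0$ with at most one exception.*

**(D)** *Every admissible distribution has a cascade for all sufficiently large $c$. For the Gaussian, $c\ge256$ suffices.*

We begin with the limit $N\to\infty$. The eigenvalue bound gives, with $\sigma^2=1/[2(1-\omega)]$,

$$\|v-\bar v\|^2\le\frac{2\sigma^2}{cN}\sum_{(ij)}(v_i-v_j)^2 .\tag{4}$$

Hence $\|u-\bar u\|\le\sigma$ on $\mathcal U$, and $F_m(u)\le-\bar\lambda\bar u+\sigma\|\xi\|$. Since $F_m(0)=0$,

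$$0\le E_N(m)\le\sigma\|\xi\|,\qquad \overline{u^m}\le\sigma\|\xi\|/\bar\lambda .\tag{5}$$

Let $E_{N,L}$ be the maximum in Eq. (1) under an additional integer ceiling $u\le L$. By Eq. (5), the fraction $\alpha$ of nodes with $u^m>L$ is $O(1/L)$ at fixed $m$. For $w=(u^m-L)^+$ we have $\bar w^2\le\alpha\|w\|^2$, so Eq. (4) gives $(1-\alpha)\|w\|^2\le2\sigma^2\alpha$. Testing with $\min(u^m,L)$ shows that

$$0\le E_N-E_{N,L}=O(L^{-1/2}).\tag{6}$$

We next smooth the problem, a device used for balanced loads in Ref. [7]. For $0<\eta<1$, let $v^\eta\in[0,L]^N$ maximize

$$F_m(v)-\frac\eta2\|v\|^2-\frac1{2\eta N}\sum_{(ij)}\big[(|v_i-v_j|-1)^+\big]^2 .$$

Put $J(t)=\operatorname{sgn}(t)(|t|-1)^+/\eta$. Then $v^\eta$ is the fixed point of the update that replaces $v_i$ by the root $z$, clipped to $[0,L]$, of

$$-\lambda_i-\eta z+\sum_{j\sim i}J(v_j-z)=0 .\tag{7}$$

This update is monotone and contracts the supremum norm by the factor $c/(c+\eta^2)$. It therefore has a unique fixed point on the infinite $c$-regular tree as well. Moreover, $v_i^\eta$ is uniformly approximated by functions of the capacities within a bounded distance of $i$. By the law of large numbers, $F_m(v^\eta)\to-\langle\lambda_ov_o^\eta\rangle$, where $o$ is a node of the tree.

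Comparison with a maximizer under the ceiling gives $F_m(v^\eta)\ge E_{N,L}-\eta L^2/2$. Comparison with $v=0$ shows that the squares of the excesses $(|v_i^\eta-v_j^\eta|-1)^+$ sum to at most $2\eta LN\|\lambda\|$. Let $d$ be the graph distance and define

$$\tilde v_i=\min_j\,[v_j^\eta+d(i,j)].$$

Then $\tilde v\in\mathcal U$ and $\tilde v\le v^\eta\le L$. The difference $v^\eta_i-\tilde v_i$ is at most the sum of the excesses within distance $L$ of $i$, so $\|v^\eta-\tilde v\|=O(\sqrt\eta)$ at fixed $L$. Both $F_m(\tilde v)$ and $F_m(v^\eta)$ are thus within $O(\sqrt\eta)$ of $E_{N,L}$. It follows that $E_{N,L}$ has a deterministic limit $E^{(L)}$ and, by Eq. (6), that $E_N$ has a deterministic limit $E$. These limits are convex in $m$, by Eq. (1).

Call $m$ *regular* if $E$ and all the $E^{(L)}$ are differentiable there. This excludes only countably many values. Since $-\overline{u^m}$ is a subgradient of $E_N$, we have $\overline{u^m}\to H(m)$ at regular $m$.

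Convergence of the prices themselves follows from a quantitative form of the usual lattice argument [11]. Suppose that $v\in\mathcal U$ and $F_m(v)\ge E_N(m)-\zeta$. The set $\mathcal U$ is closed under the pointwise minimum $\wedge$ and maximum $\vee$, and $F$ is linear. Optimality of $u^{m-\delta}$ therefore gives $F_{m-\delta}(v\wedge u^{m-\delta})\ge F_{m-\delta}(v)$, that is,

$$F_m(v\wedge u^{m-\delta})\ge F_m(v)+\delta\,\overline{(v-u^{m-\delta})^+}.$$

Hence $\overline{(v-u^{m-\delta})^+}\le\zeta/\delta$, and similarly $\overline{(u^{m+\delta}-v)^+}\le\zeta/\delta$. The case $\zeta=0$ shows that $u^m$ is nonincreasing in $m$. In general,

$$\overline{|v-u^m|}\le2\zeta/\delta+\overline{u^{m-\delta}-u^{m+\delta}} .\tag{8}$$

The same holds under a ceiling. At regular $m$, the last term vanishes as $N\to\infty$ and then $\delta\to0$.

Apply Eq. (8) first under the ceiling, to $\tilde v$, and then without it, to the maximizer for $E_{N,L}$. It shows that the tree variables $v_o^\eta$ are Cauchy in mean as $\eta\to0$, and that their limits $u_o^{(L)}$ are Cauchy in mean as $L\to\infty$. Call the final limit $u_o$. The same approximation shows that the empirical distribution of capacities and prices around a node converges to that on the tree, jointly for finitely many regular $m$. In particular $u_o$ is an integer, and

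$$\langle u_o\rangle=H,\qquad\langle(u_o-H)^2\rangle\le\sigma^2.\tag{9}$$

The corresponding statements hold at finite $L$. Averages such as $\overline{\lambda u^m}$ also converge, because $\|u^m\|$ is bounded.

We now derive the cavity equations obeyed by these prices. For a node $k$ with a specified ancestor, let $\mathbf T_k$ be the branch formed by $k$ and its descendants. We claim that at regular $m$ there are finite variables $D_k(x)$ and $Y_k(x)$, $x=1,2,\dots$, given by fixed functions of the capacities in $\mathbf T_k$ alone. They are nonincreasing in $x$ and in $m$, and satisfy almost surely

$$D_k(x)=-\lambda_k+\sum_{l=1}^KY_l(x),\qquad Y_k(x)=D_k(x+1)^+-D_k(x-1)^-,\tag{10}$$

$$u_o\ge x\iff\lambda_o<S(x)\equiv\sum_{k=1}^cY_k(x).\tag{11}$$

Here $l$ runs over the children of $k$, the sum in Eq. (11) runs over the neighbors of $o$, and $D_k(0)=+\infty$. In the language of Ref. [1], $-D_k(x)$ is the current at which the slope of the vertex free energy steps from $x-1$ to $x$. Equation (10) can have several solutions, so we must construct the one selected by the optimum.

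We first keep the ceiling, with $1\le x\le L$ and $D_k(L+1)=-\infty$. Hold the ancestor of $k$ at a real value $t\in[0,L]$ and solve Eq. (7) on $\mathbf T_k$. If $z$ is the resulting value at $k$, set

$$Y_k^\eta(t)=J(z-t),\qquad D_k^\eta(t)=-\lambda_k-\eta t+\sum_lY_l^\eta(t).$$

By monotonicity and contraction, $z$ is nondecreasing and 1-Lipschitz in $t$, nondecreasing in $L$, and nonincreasing in $m$. So $Y^\eta_k$ is continuous and nonincreasing in $t$, and $z$ is the clipped root of $D_k^\eta(z)=J(z-t)$.

If $Y_k^\eta(t)>0$, then $z>t+1$ and $Y_k^\eta(t)\le D_k^\eta(z)\le|\lambda_k|+\sum_lY_l^\eta(z)^+$. This step can be repeated at most $L$ times before the ceiling is reached, and negative values are treated in the same way. Hence $|Y_k^\eta(t)|$ is bounded, uniformly in $\eta$, by the sum of $|\lambda_i|+L$ over the nodes of $\mathbf T_k$ within distance $L$ of $k$.

Take a noninteger $t\in(0,L)$ and let $S^\eta=\sum_kY_k^\eta$. The event $v_o^\eta>t$ is the event $\lambda_o<S^\eta(t)-\eta t$, and its indicator converges in mean to that of $u_o^{(L)}\ge\lceil t\rceil$. Average over $\lambda_o$, whose distribution function is continuous and strictly increasing. Together with the uniform bound, this shows that $S^\eta(t)$ converges in mean to a limit depending on $t$ only through $\lceil t\rceil$. Taking the conditional expectation given $\mathbf T_k$ shows the same for $Y_k^\eta(t)$. We call its limit $Y_k(\lceil t\rceil)$.

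This yields Eq. (11) and the first part of Eq. (10). For the second part, if $h>0$ and $t+1+h<L$, the equation for $z$ gives

$$\min\{D_k^\eta(t+1+h)^+,\,h/\eta\}\le Y_k^\eta(t)^+\le D_k^\eta(t+1)^+ .$$

For small $h$, both bounds tend to $D_k(\lceil t\rceil+1)^+$ as $\eta\to0$. If $t+1>L$, then $Y_k^\eta(t)^+=0$. The negative part is symmetric. The claim therefore holds at finite $L$.

To remove the ceiling, and for later use, we show that for regular $m\le1$ and $x\ge1$,

$$\begin{aligned}\langle e^{-D(x)}\rangle&\le\exp(-bK^{H-x})&&\text{if }x\le H-n_0,\\ \langle e^{D(x)}\rangle&\le\exp(-bK^{x-H})&&\text{if }x\ge H+n_0,\\ \langle e^{D(x)}\rangle&\le C_n&&\text{if }x\ge H-n .\end{aligned}\tag{12}$$

The positive constants $b$, $n_0$, $C_n$, and those denoted $C$ below, do not depend on $m$ or $L$. They involve the distribution only through an upper bound on $\langle e^{|\xi|}\rangle$ and lower bounds on its two tails. They are thus *uniform over all admissible variables differing from a given $\xi$ by at most $1$*.

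We work at finite $L$, with $H$ standing for $\langle u_o^{(L)}\rangle$. Put

$$M(x)=\langle e^{-D(x)}\rangle,\qquad\tilde M(x)=\langle e^{-D(x)^+}\rangle,$$

and let $\Gamma$ be an upper bound on $\langle e^{1+|\xi|}\rangle$. Since $e^{-Y(x)}\le e^{-D(x+1)^+}+e^{-D(x-1)}$, independence of the branches gives

$$M(x)\le\Gamma\,[\tilde M(x+1)+M(x-1)]^K,\qquad M(0)=0.\tag{13}$$

Define $\kappa$ by $\kappa^{K-1}=2^K\Gamma$ and let $\delta=1/(e\kappa)$, so that $\Gamma(2\delta)^K\le\delta$. For $x\le H-n$ and $t>0$, Eqs. (9)–(11) give

$$P(\lambda\ge ct)\,P\big(D(x+1)\le t\big)^c\le P(u_o<x)\le\sigma^2/n^2 .$$

Choosing $t$ large and then $n_0$ large, we obtain $\tilde M(x+1)\le\delta$ for $x\le H-n_0$. Induction upward in Eq. (13) gives $M(x)\le\delta$ in the same range. Both terms in the bracket of Eq. (13) are at most $M(x+1)$, so $\kappa M(x)\le[\kappa M(x+1)]^K$. Iterating downward from $\lfloor H-n_0\rfloor$ proves the first line of Eq. (12), with $b=K^{-n_0-1}$.

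The second line is the mirror image, with the induction starting from $D(L+1)=-\infty$. The third follows from the second and $\langle e^{D(x)}\rangle\le\Gamma[1+\langle e^{D(x+1)}\rangle]^K$.

As $L\to\infty$, $D(x)$ increases to a limit. This limit is finite by Eq. (12) for $m\le1$, and by monotonicity for larger $m$. Equations (10)–(12) pass to the limit, with $n_0$ increased by one.

We can now establish Eq. (2). Let $\mathcal B$ be the set of nodes $i$ such that $\lambda_i>0$ and the price vanishes at $i$ and at all its neighbors. Both $(u^m-1)^+$ and $u^m+1-\mathbf 1_{\mathcal B}$ belong to $\mathcal U$. Comparing them with $u^m$ and letting $N\to\infty$ gives

$$\langle\lambda_o\mathbf 1_{o\in\mathcal B}\rangle\le m\le\langle\lambda_o\mathbf 1_{u_o=0}\rangle .\tag{14}$$

On the tree,

$$\lambda_o>0\ \text{ and }\ D_k(1)<0\text{ for all neighbors }k\quad\Longrightarrow\quad o\in\mathcal B .\tag{15}$$

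Indeed, all the $Y_k(1)$ then vanish, so $u_o=0$. Viewed as a child of $k$, node $o$ has $D_o(1)=-\lambda_o<0$ and hence $Y_o(1)=0$. Equation (11) at $k$ then gives $u_k=0$.

Let $q(x)=P(D(x)<0)$. Equation (10) gives $q(x)\ge P(\xi>0)\,q(x+1)^K$, and Eq. (12) gives $q(\lceil H+n_0\rceil)\ge1-e^{-b}$. So $q(1)\ge\exp(-CK^H)$, and by Eqs. (14) and (15),

$$m\ge\langle\xi^+\rangle\,q(1)^c\ge\exp(-CK^H).$$

In particular, $H\to\infty$ as $m\to0$. Conversely, $S(1)\ge D_k(2)$ for each neighbor $k$, so $P(u_o=0)\le\Gamma M(2)$. The Cauchy–Schwarz inequality in Eq. (14) now gives $m\le C\exp(-bK^{H-2}/2)$ for small $m$. These two bounds prove Eq. (2) at regular $m$, and monotonicity extends it to both one-sided derivatives at every small $m$.

To complete the proof of (A), we show that no level is skipped. Fix $m_*>0$. Let $(u,D,Y)$ be the monotone limit of the tree variables as regular $m\downarrow m_*$, and $(u',D',Y')$ their limit as regular $m'\uparrow m_*$. Both satisfy Eqs. (10) and (11) with $\lambda=m_*+\xi$, and $u\le u'$.

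On the finite network, define $\mathcal B$ from these capacities and the prices $u^m$. Let $\mathcal B'$ be the part of it where $u^{m'}\ge1$. The configurations

$$(u^m+1-\mathbf 1_{\mathcal B'})\wedge u^{m'}\qquad\text{and}\qquad u^m\vee(u^{m'}-1)$$

lie in $\mathcal U$ and sum to $u^m+u^{m'}-\mathbf 1_{\mathcal B'}$. Therefore

$$\overline{\lambda\mathbf 1_{\mathcal B'}}\le2E_N(m_*)-F_{m_*}(u^m)-F_{m_*}(u^{m'}).$$

The right side vanishes as $N\to\infty$ and then $m,m'\to m_*$. Thus, on the tree, the event that $o\in\mathcal B$ for $u$ while $u_o'\ge1$ has probability zero.

Let $\Omega_x$ be the event $D(x)<0<D'(x+1)$. If $P(\Omega_1)>0$, then with positive probability $\Omega_1$ occurs in all $c$ branches at $o$ and $0<\lambda_o<S'(1)$. By Eqs. (15) and (11), this implies the event just excluded. So $P(\Omega_1)=0$.

Suppose now that $P(\Omega_x)=0$. The event $\Omega_x$ reads $\sum_lY_l(x)<\lambda_k<\sum_lY_l'(x+1)$, where $\lambda_k$ has full support and is independent of both sums. Hence the second sum is almost surely at most the first. The branches are independent and identically distributed, so

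$$Y'(x+1)\le Y(x)\quad\text{almost surely}.\tag{16}$$

On $\Omega_{x+1}$ we would have $Y(x)\le0<Y'(x+1)$, so $P(\Omega_{x+1})=0$. By induction, Eq. (16) holds for every $x$, and Eq. (11) gives $u_o'\le u_o+1$. The jump of $H$ is $\langle u'_o-u_o\rangle=P(u_o'=u_o+1)$, which proves (A).

We turn to the nodes of large capacity. By Eq. (11), the mean price of a node of capacity $t$ is

$$\Psi(t)=\sum_{x\ge1}P\big(S(x)>t\big).$$

We show that at large $t$ this function is a sharp staircase, uniformly in $m$. Fix an integer $n_1\ge n_0+1$ with $bK^{n_1-1}\ge2$. Take $m\le1$ regular and so small that $x_0=\lfloor H\rfloor-n_1\ge1$.

For $1\le x\le x_0$, the difference $Y(x)-D(x+1)$ lies between $0$ and $D(x+1)^-$. Its mean square is therefore at most $M(x+1)\le1$. By Eq. (10), the mean $a(x)$ and the standard deviation $w(x)$ of $Y(x)$ satisfy

$$|a(x)-Ka(x+1)|\le1,\qquad w(x)\le\sqrt K\,w(x+1)+C\qquad(1\le x<x_0).$$

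Equation (12) bounds $a(x_0)$ and $w(x_0)$ by a constant, and Jensen's inequality gives $a(x_0)\ge-\ln M(x_0+1)\ge2$. Note also that $a(x)-1\ge K[a(x+1)-1]$. Iterating downward, we find that the thresholds $A(x)=\langle S(x)\rangle=c\,a(x)$ obey, for $1\le x\le x_0$,

$$K^{x_0-x}\le A(x)\le CK^{x_0-x},\qquad\operatorname{Var}S(x)\le CA(x),\tag{17}$$

and that $|A(x)-KA(x+1)|\le c$ for $x<x_0$. Equation (12) also gives $\sum_{x>x_0}\langle S(x)^+\rangle\le C$.

Call $s$ *resonant* if some $A(x)$, $1\le x\le x_0$, lies in $[K^{-1/10}s,K^{1/10}s]$. Let $n(s)$ be the number of these thresholds that exceed $s$. If $s$ is large and not resonant, then

$$|\Psi(t)-n(s)|\le C/s\qquad\text{for }|t-s|\le3.\tag{18}$$

To see this, apply Chebyshev's inequality. A threshold above $s$ contributes an error at most $C/A(x)$, and one below $s$ contributes at most $CA(x)/s^2$. Both sums are geometric by Eq. (17). Markov's inequality bounds the terms with $x>x_0$ by a total of $C/s$.

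We apply this to a deformed variable $h(\xi)$, where $h$ is an increasing homeomorphism with $|h(t)-t|\le1$ and $\langle h(\xi)\rangle=0$. Thus $\lambda_i=m+h(\xi_i)$. For each $s$, fix a smooth $f_s\ge0$ supported in $[s,s+1]$ with $\langle f_s(\xi)\rangle=1$, and define the probe

$$Q_s(m)=\langle f_s(\xi_o)u_o\rangle=\langle f_s(\xi_o)\Psi(\lambda_o)\rangle .$$

By Eq. (18), uniformly in $h$ and $m$,

$$|Q_s(m)-n(s)|\le C/s\qquad\text{if $s$ is large and not resonant}.\tag{19}$$

The probes are tied to the cost by convexity. Consider a family of deformations in which a parameter $\tau$ multiplies a bounded continuous function $\chi(\xi)$ of mean zero. By Eq. (1), $E(m,\tau)$ is convex in $\tau$. If $m$ is regular for $\tau$, using its maximizer as a trial configuration at $\tau'$ gives

$$E(m,\tau')\ge E(m,\tau)-(\tau'-\tau)\langle\chi(\xi_o)u_o\rangle .$$

The cost at vanishing surplus, $E_0(\tau)=\lim_{m\to0}E(m,\tau)$, exists by monotonicity. It is convex, and it is finite by Eq. (5). By Eq. (9), $|\langle\chi(\xi_o)u_o\rangle|\le\sigma\sup|\chi|$. Letting $m\to0$ through regular values, we conclude that

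$$\text{every limit point of }-\langle\chi(\xi_o)u_o\rangle\text{ is a subgradient of }E_0\text{ at }\tau.\tag{20}$$

Consider now the family in (B). The preceding bounds show that $E_0$ changes by at most $\sigma\sum_n|\tau_n-\tau_n'|$ between $\tau$ and $\tau'$, so it is continuous. It is convex in each $\tau_n$. By Fubini's theorem, all its partial derivatives exist at almost every $\tau$. Fix such a $\tau$.

By Eq. (20), each $\langle\chi_n(\xi_o)u_o\rangle$ converges as $m\to0$. The span of the $\chi_n$ is dense and $u_o-H$ is bounded in mean square. Hence

$$Q_s(m)-H(m)=\big\langle[f_s(\xi_o)-1](u_o-H)\big\rangle$$

converges for every $s$.

Take $s$ large. Successive large thresholds have a ratio close to $K$, so at any given $m$ at most one of $s$, $K^{1/3}s$ and $K^{2/3}s$ is resonant. For any two small regular values $m$ and $m'$, one of the three is therefore resonant for neither. Equation (19) for that probe shows that $H(m)-H(m')$ is within $2C/s+o(1)$ of an integer as $m,m'\to0$. Since $s$ is arbitrarily large, $H$ converges modulo $1$ to some $\theta$.

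For small $m$, the integer nearest to $H(m)-\theta$ is thus well defined and monotone. By (A), it tends to infinity and never jumps by more than one. Each large integer $k$ is therefore taken on an interval of positive length, whose endpoints we call $m_{k+1}<m_k$. This gives the first part of Eq. (3), and Eq. (2) gives the second. The proof of (B) is complete.

For (C), two probes suffice. Fix a large $s$, which by uniformity can be chosen before the deformation. Set

$$\chi=f_s-f_{s\sqrt K},\qquad\tau_0=(\sup|\chi|+\sup|\chi'|)^{-1}.$$

For $|\tau|<\tau_0$, the map $h(t)=t+\tau\chi(t)$ is of the kind considered above. We take $s$ so large that the error in Eq. (19) is at most $1/20$ at each of $s/\sqrt K$, $s$ and $s\sqrt K$.

Suppose that $Q_s$ is farther than $1/20$ from the integers. Then $s$ is resonant with some $A(x)$. By the spacing of the thresholds, $s\sqrt K$ and $s/\sqrt K$ are not resonant, with $n(s\sqrt K)=x-1$ and $n(s/\sqrt K)=x$. Since $\Psi$ is nonincreasing, $Q_{s\sqrt K}\le Q_s\le Q_{s/\sqrt K}$, and so $x-1<Q_s<x$. It follows that

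$$\big|\langle\chi(\xi_o)u_o\rangle-\{Q_s\}\big|\le1/20,\tag{21}$$

where the braces denote the fractional part.

Assume that there is no cascade at $\tau$, so that the jumps of $H$ tend to zero with $m$. The prices are monotone in $m$, so the increments of $Q_s$ are at most $\sup f_s$ times those of $H$. Also $Q_s\to\infty$, because $Q_s-H$ is bounded. Hence $\{Q_s\}$ enters both $(0.2,0.3)$ and $(0.7,0.8)$ at arbitrarily small regular $m$.

By Eqs. (20) and (21), $E_0$ then has at $\tau$ a subgradient at most $-0.65$ and another at least $-0.35$. The slope of a convex function can jump across $-1/2$ at only one point. This proves (C).

At high connectivity the deformation can be avoided. The reason is that Lipschitz functions on a good expander occupy few levels, an effect studied for uniformly sampled functions in Ref. [12]. By the expander mixing lemma [13], two disjoint sets of densities $\alpha$ and $\alpha'$ with no link between them satisfy $\alpha\alpha'\le\omega^2(1-\alpha)(1-\alpha')$. Apply this to $\{u^m\ge x+1\}$ and $\{u^m\le x-1\}$. With $p_x=P(u_o\ge x)$, the odds $R_x=p_x/(1-p_x)$ obey

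$$R_{x+1}\le\omega^2R_x\qquad(x\ge1).\tag{22}$$

Suppose that there is no cascade. Each $p_x$ is monotone in $m$, and its jumps are at most those of $H=\sum_xp_x$. It tends to $1$ as $m\to0$, and to $0$ as $x\to\infty$ at fixed $m$. We can therefore let $x\to\infty$ and choose regular $m\to0$ such that $R_x\to\omega$. By Eq. (22), both $R_{x+j}$ and $1/R_{x-1-j}$ are then at most $(1+o(1))\,\omega^{2j+1}$, uniformly over the $j\ge0$ for which they are defined.

Let $I(p)$ be the largest value of $|\langle\xi\mathbf 1_\Omega\rangle|$ over events $\Omega$ of probability at most $p$. The trial prices $\mathbf 1_{\lambda_i<0}$ give $E(m)\ge\langle\lambda^-\rangle$. On the other hand,

$$E(m)=-\langle\lambda_ou_o\rangle\le-\sum_{x\ge1}\langle\xi_o\mathbf 1_{u_o\ge x}\rangle .$$

Since $\langle\xi\rangle=0$, replacing an event by its complement does not change the modulus of a term. Along the chosen sequence we obtain

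$$\langle\xi^-\rangle\le2\sum_{j\ge0}I\Big(\frac{\omega^{2j+1}}{1+\omega^{2j+1}}\Big).\tag{23}$$

As $I(p)\le\sqrt{p\langle\xi^2\rangle}$, the right side is at most $2\sqrt{\omega\langle\xi^2\rangle}/(1-\omega)$. Equation (23) is thus false for small $\omega$, which is available at large $c$.

For the standard Gaussian and $c\ge256$, we may take $\omega=1/8$. For $p\le1/2$, $I(p)$ is the normal density at the upper $p$-quantile, and $I(p)\le p\sqrt{2\ln(1/p)}$. The quantile for $p=1/9$ exceeds $1.22$, so $I(1/9)<0.1896$. The terms with $j\ge1$ sum to less than $0.0071$. The right side of Eq. (23) is then below $0.394$, while the left side is $(2\pi)^{-1/2}>0.398$. Other variances follow by rescaling, and (D) is proved.

In summary, with a purely frictional cost the mean price on a random regular network diverges doubly logarithmically as the surplus vanishes. For generic capacity distributions, in the sense of (B), it does so through an infinite staircase of first-order transitions at every connectivity $c\ge3$, although the optimization problem is a linear program.

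These transitions limit what local information exchange can achieve. At each of them, the limits from the two sides are distinct solutions of the same cavity recursion (10). Furthermore, suppose that $\xi$ has a density, and consider a bounded price estimate computed from the capacities within a fixed distance, without knowledge of $m$. Its mean is continuous in $m$. On approaching a transition from at least one side, its mean absolute error is therefore asymptotically at least half the jump, however large the distance.

We have not settled whether the undeformed Gaussian has a cascade for $3\le c\le255$, which includes the connectivities simulated in Ref. [1]. By (C), if it has none, it is the only exception in a one-parameter family through it. Our constants also do not locate the first transition. Determining its position, and the effect of a small quadratic term in the cost, would show how much of the cascade is visible in networks of practical size.

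---

[1] K. Y. M. Wong and D. Saad, *Equilibration through local information exchange in networks*, Phys. Rev. E **74**, 010104(R) (2006); arXiv:cond-mat/0509794.

[2] K. Y. M. Wong and D. Saad, Phys. Rev. E **76**, 011115 (2007); arXiv:cond-mat/0609367.

[3] C. H. Yeung and K. Y. M. Wong, arXiv:0808.3364.

[4] C. H. Yeung and K. Y. M. Wong, arXiv:0901.0397 and arXiv:1001.4060.

[5] D. Gamarnik, D. Shah, and Y. Wei, Oper. Res. **60**, 410 (2012).

[6] M. Leconte, M. Lelarge, and L. Massoulié, arXiv:1207.1659.

[7] V. Anantharam and J. Salez, Ann. Appl. Probab. **26**, 305 (2016); arXiv:1312.4494.

[8] E. I. Dinaburg and A. E. Mazel, J. Stat. Phys. **74**, 533 (1994); F. Cesi and F. Martinelli, J. Stat. Phys. **82**, 823 (1996).

[9] H. Lacoin, J. Éc. polytech. Math. **7**, 1 (2020); arXiv:1712.03736.

[10] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[11] D. M. Topkis, Oper. Res. **26**, 305 (1978).

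[12] R. Peled, W. Samotij, and A. Yehudayoff, Combin. Probab. Comput. **22**, 566 (2013).

[13] W. H. Haemers, Linear Algebra Appl. **226–228**, 593 (1995).
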